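# The price of a mean shift in least squares model averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-shift Mallows model average (MSA) of McAlinn and Takanashi (2019) fits a common constant jointly with the weights of the Mallows model average (MMA). In least squares, one more coefficient raises the risk by at most $\sigma^2$. This paper asks what the constant can cost in model averaging. For nested models with Gaussian errors and diverging risk, we show that the worst-case ratio of the MSA risk to the MMA risk is exactly $1+2/\sqrt3=2.1547\ldots$. We also find the exact worst case as a function of the number of models, and the sharp order of collinearity below which the shift is harmless. The upper bounds hold in finite samples, for every design and every mean. Without nesting, the ratio is unbounded.

*Keywords:* Model averaging, Mallows criterion, intercept, excess optimism, risk inflation.

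## 1 Introduction

A common constant is added to a model average to remove a bias in location that the weights cannot remove. McAlinn and Takanashi (2019) build their MSA estimator in this way from the MMA estimator of Hansen (2007). They observe that the constant can only lower the minimized criterion, and MSA has the smaller risk in all the simulations they report. The gain can indeed be arbitrarily large. We study the opposite question: how much can be lost? Counting parameters suggests about $\sigma^2$. We show that the single constant can more than double the risk, and we determine the exact factor.

Forecast combination goes back to Bates and Granger (1969), and the use of an intercept to Granger and Ramanathan (1984). Zou et al. (2025) compare the usual weight constraints, with and without an intercept, in terms of fit, bias and variance. Parameter counts are known to mislead for constrained estimators (Kaufman and Rosset, 2014; Janson et al., 2015). Tibshirani and Rosset (2019) study the *excess optimism* of a minimized unbiased risk estimate. Chen et al. (2023) note this bias for stacked nested regressions, which they relate to isotonic regression.

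The theory of Mallows averaging mostly compares an estimator with the best weights in its own class (Li, 1987; Hansen, 2007; Wan et al., 2010). The optimality statement for MSA is of this kind. Peng, Li and Yang (2023) give finite-sample oracle inequalities for nested MMA. Peng (2026) obtains minimax rates for convex aggregation of $M$ affine estimators, including an excess risk bound of order $\sigma^2M$ for arbitrary means. Such bounds do not determine the ratio of the MSA and MMA risks when $\sigma^2M$ is comparable to the risk, and do not keep it bounded when $\sigma^2M$ is larger. We know of no earlier bound on this ratio that is free of conditions on the mean and on $M$.

Our main contribution is to determine the worst case. Let $\tilde R$ be the MMA risk in units of $\sigma^2$, and let $\tilde R\to\infty$.

1. With at most $x\tilde R$ nested models, the largest limiting risk ratio is an explicit function $\kappa(x)$. It rises from $1$ to $1+2/\sqrt3$ and is constant for $x\ge(1+\sqrt3)/3$.
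2. The shift is asymptotically harmless if the variance inflation factor of the constant is $o(\tilde R^2)$. The full loss can occur once this factor is of larger order than $\tilde R^2$.
3. For non-nested models the ratio can be of order $M$.

The loss arises because the constant can cancel a large bias. The weights are then free to fit noise, and the Mallows penalty does not charge them for it.

Section 2 defines the estimators and explains this mechanism. Section 3 proves the upper bounds. Section 4 shows that they are attained in a one-way layout with bounded means.

## 2 Model averaging with and without a shift

We condition on the regressors and observe
$$y=\mu+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
where $\mu\in\mathbb R^n$ is arbitrary. As in the MSA criterion, $\sigma^2$ is known. Let $P_1,\dots,P_M$ be the orthogonal projections onto nested subspaces of dimensions $0<k_1<\dots<k_M\le n$. For $W$ in the unit simplex $H_n\subset\mathbb R^M$, put $P(W)=\sum_mw_mP_m$, and let $K=(k_1,\dots,k_M)^\top$.

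We let the shift range over a fixed linear subspace $V$ of dimension $d\ge1$. The original MSA estimator has $V=\{\alpha\mathbf 1:\alpha\in\mathbb R\}$, and a larger $V$ covers fixed effects or trends. Define
$$C_n(W,v)=\|y-P(W)y-v\|^2+2\sigma^2K^\top W .$$
The MMA estimator is $\tilde\mu=P(\tilde W)y$, where $\tilde W$ minimizes $C_n(W,0)$. The MSA estimator is $\hat\mu=P(\hat W)y+\hat v$, where $(\hat W,\hat v)$ minimizes $C_n$ over $H_n\times V$. The fitted values are unique, and any measurable choice of minimizers may be used. Tildes will always refer to MMA and hats to MSA. The risks are
$$\tilde R=\sigma^{-2}\,\mathbb E\|\tilde\mu-\mu\|^2,\qquad \hat R=\sigma^{-2}\,\mathbb E\|\hat\mu-\mu\|^2 .$$
Both are finite, and both include the effect of estimating the weights. From now on we take $\sigma=1$.

Choose an orthonormal basis whose first $k_m$ vectors span model $m$, for every $m$. In these coordinates, $P(W)$ multiplies $y_j$ by $\gamma_j=\sum_{m:k_m\ge j}w_m$. The simplex corresponds to the set $\mathcal G$ of nonincreasing sequences that equal $1$ for $j\le k_1$, equal $0$ for $j>k_M$, and are constant on each block $(k_{m-1},k_m]$.

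Products of vectors are taken coordinatewise, and $u_I$ is the restriction of $u$ to the index set $I$. For $(\gamma,v)\in\mathcal G\times V$, write
$$\lambda=1-\gamma,\qquad f=\lambda\mu-v,\qquad r=f+\lambda\varepsilon,\qquad e=\varepsilon-r=\gamma\varepsilon-f. \tag{1}$$
Thus $-f$ is the bias at fixed $(\gamma,v)$, $r$ is the residual, and $e$ is the estimation error.

A shift fitted *after* the weights is safe. If $\Pi_V$ projects onto $V$, the error of $\tilde\mu+\Pi_V(y-\tilde\mu)$ is $\Pi_V\varepsilon+(I-\Pi_V)\tilde e$, so its risk is at most $\tilde R+d$. Any larger cost therefore comes from refitting the weights.

To see how this happens, note that $r_j=\lambda_jy_j-v_j$. If the ratios $v_j/y_j$ increase with $j$ and lie just below $1$, the choice $\lambda_j=v_j/y_j$ reproduces these coordinates exactly. Each then contributes a full unit of variance, although its penalty $2\gamma_j$ is nearly zero. The criterion will accept real bias elsewhere in exchange for this apparent saving.

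## 3 The price of the mean shift

Define
$$\psi(x)=\frac{1+3x+\sqrt{(1-x)(1+3x)}}{2},\qquad 0\le x\le1 .$$
This function is concave. The substitution $x=(1+2\cos t)/3$ turns it into $1+\cos t+(\sin t)/\sqrt3$. Its maximum is therefore $1+2/\sqrt3$, attained at $x_*=(1+\sqrt3)/3$. For $x\ge0$, put
$$\kappa(x)=\psi(\min\{x,x_*\}).$$

We measure collinearity by
$$\nu=\sup_{0\ne v\in V}\frac{\|v\|}{\|(I-P_M+P_1)v\|}\in[1,\infty].$$
For a constant shift, $\nu^2$ is at most $n/\|(I-P_M)\mathbf 1\|^2$, the uncentered variance inflation factor of a constant added to the largest model.

### 3.1 Criterion and optimism

In the notation (1), the criterion is $C_n=\|r\|^2+2\sum_j\gamma_j$. Each of the two minimizers satisfies the first-order condition
$$\sum_jg_j(y_jr_j-1)\le0\qquad\text{whenever }\gamma+g\in\mathcal G. \tag{2}$$

Let $\zeta_j=\varepsilon_j^2-1$. Define the optimism on an index set $I$ by
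$$\omega_I=\sum_{j\in I}(\varepsilon_je_j-\gamma_j)=\sum_{j\in I}(\gamma_j\zeta_j-\varepsilon_jf_j)=\sum_{j\in I}(\zeta_j+\lambda_j-\varepsilon_jr_j), \tag{3}$$
and write $\omega$ for the sum over all indices. Then $C_n=\|\varepsilon\|^2+\|e\|^2-2\omega$.

Expanding the convex quadratic $C_n$ about its constrained minimizer gives
$$C_n(\hat W,\hat v)+\|\hat\mu-\tilde\mu\|^2\le C_n(\tilde W,0).$$
Hence, with $\Delta=(\mathbb E\|\hat\mu-\tilde\mu\|^2)^{1/2}$,
$$\hat R-\tilde R\le2\,\mathbb E(\hat\omega-\tilde\omega)-\Delta^2. \tag{4}$$

### 3.2 Risk bounds

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every $n$, every nested family, every $V$ and every $\mu$,*
$$\hat R\le\kappa(M/\tilde R)\,\tilde R+C\big(d^{1/6}\tilde R^{5/6}+d\big) \tag{5}$$
*and*
$$\hat R\le\tilde R+C\big\{(d+\nu)^{1/6}\tilde R^{5/6}+d+\nu\big\}. \tag{6}$$
*In particular, $\limsup\hat R/\tilde R\le1+2/\sqrt3$ whenever $d=o(\tilde R)$. If also $\min\{M,\nu\}=o(\tilde R)$, then $\limsup\hat R/\tilde R\le1$.*

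Three ingredients of the proof are standard:

- maximal inequalities for ordered smoothers (Kneip, 1994);
- the negative quadratic term in (4), which Peng (2026) also exploits;
- Stein's formula for convex least squares (Meyer and Woodroofe, 2000).

The usual route, which shows that the criterion approximates the loss uniformly, is not available because $\hat\omega$ can be as large as the risk. Instead we split off a head of coordinates that MMA barely shrinks, and evaluate the optimism of MSA there. On the remaining coordinates we compare the two optimisms directly.

Take $D=d$ for (5). Take $D=d+\nu$ for (6), where we may assume $\nu<\infty$. With a large absolute constant $C_0$, set
$$\rho=\max\{\tilde R,\hat R,C_0D\},\qquad \eta=(D/\rho)^{1/6},\qquad T=\sqrt\rho/\eta^2 .$$
We write $\lesssim$ for an upper bound up to an absolute factor that does not depend on $C_0$. Since $D\ge1$,
$$D=\eta^6\rho,\quad \sqrt D\,T=\eta\rho,\quad \max\{\eta^{-5},\sqrt\rho\}\le\eta\rho,\quad \log(4\rho+1)\lesssim\rho^{1/3}\le\eta^4\rho. \tag{7}$$

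Let $h=k_m$ for the smallest $m$ with $\|(I-P_m)\mu\|\le T$. Such an $m$ exists because $\|(I-P_M)\mu\|^2\le\tilde R$. The head is $A=\{1,\dots,h\}$ and the tail is $B=\{h+1,\dots,n\}$. Both are deterministic.

The theorem follows from four claims.

**(I)** $h\le4\rho$, and $\mathbb E\|\tilde r_A\|^2\le\mathbb E\sum_A\tilde\lambda_j\lesssim\eta^2\rho$.

**(II)** $\mathbb E(\hat\omega_B-\tilde\omega_B)\lesssim\eta\rho$.

**(III)** There are random $p_1,\dots,p_h\in[0,1]$ with $\sum_jp_j\le M+d$ such that
$$\mathbb E\max_{s\le h}\Big|\sum_{j\le s}\big\{\varepsilon_j\hat r_j-(1-p_j)\hat\lambda_j\big\}\Big|\lesssim\eta\rho .$$

**(IV)** If $D=d+\nu$, then $\mathbb E\hat\omega_A\lesssim\eta\rho$.

*Deduction of the theorem.* Put $a=\min\{h,M\}$ and $b=(\mathbb E\|\tilde e_B\|^2)^{1/2}$. By (I), $\mathbb E|\langle\varepsilon_A,\tilde r_A\rangle|\lesssim\eta\rho$. Therefore
$$|\mathbb E\tilde\omega_A|\lesssim\eta\rho,\qquad h+b^2\le\tilde R+C\eta\rho. \tag{8}$$
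Also $\mathbb E\|\hat r_A\|^2\le2h+2\hat R\lesssim\rho$.

By (3) and (III),
$$\mathbb E\hat\omega_A\le\mathbb E\sum_Ap_j\hat\lambda_j+C\eta\rho\le a+C'\eta\rho .$$
Together with (4), (8) and (II), this gives
$$\hat R-\tilde R\le2a-\Delta^2+C\eta\rho. \tag{9}$$

A second bound comes from the identity $\hat R-\tilde R=\Delta^2+2\,\mathbb E\langle\hat\mu-\tilde\mu,\tilde e\rangle$. The tail contributes at most $b\Delta$ to the expected inner product. On the head, the inner product equals
$$-\langle\hat r_A,\varepsilon_A\rangle+\langle\tilde r_A,\ \varepsilon_A-\tilde r_A+\hat r_A\rangle .$$
Its expectation is $\lesssim\eta\rho$ by (I) and (III), since $(1-p_j)\hat\lambda_j\ge0$. Hence
$$\hat R-\tilde R\le\Delta^2+2b\Delta+C\eta\rho. \tag{10}$$

The bound (9) decreases in $\Delta$ and (10) increases. Their main terms cross where $\Delta^2+b\Delta=a$, so
$$\max_{\Delta\ge0}\min\{2a-\Delta^2,\ \Delta^2+2b\Delta\}=a+\tfrac b2\big(\sqrt{b^2+4a}-b\big).$$
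The left side shows that this quantity is nondecreasing in $b$. Let $R'=\max\{\tilde R,a+b^2\}$ and replace $b^2$ by $R'-a$. The right side becomes $R'\{\psi(a/R')-1\}$, which is at most $R'\{\kappa(M/\tilde R)-1\}$. By (8), $R'\le\tilde R+C\eta\rho$. Thus
$$\hat R\le\kappa(M/\tilde R)\tilde R+C\eta\rho .$$
When $D=d+\nu$, (4), (8), (II) and (IV) give $\hat R\le\tilde R+C\eta\rho$ directly.

Choose $C_0$ so large that $C\eta\le1/2$. If $\rho=\hat R$, either bound implies $\hat R\le5\tilde R$. So $\rho\le\max\{5\tilde R,C_0D\}$ in all cases. Since $\eta\rho=D^{1/6}\rho^{5/6}$, (5) and (6) follow.

To prove the claims we use the following known facts. Partial sums over an interval of indices start at its left end.

**Lemma 3.2.**

(a) (Summation by parts.) *If $g$ is monotone with values in $[0,t]$, every partial sum of $g_jx_j$ is bounded in absolute value by $2t$ times the largest absolute partial sum of $x_j$.*

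(b) (Doob's inequality, applied to an orthonormal basis.) *For a fixed subspace $U\subset\mathbb R^I$, there is a random $Z$ with $\mathbb EZ^2\le4\dim U$ such that, for all $u\in U$, every partial sum of $u_j\varepsilon_j$ is bounded in absolute value by $Z\|u\|$.*

(c) (Stein, 1981; Boucheron et al., 2013.) *If $z$ is standard normal and $F$ is $L$-Lipschitz, then $\mathbb Ez_jF(z)=\mathbb E\partial_jF(z)$, $\operatorname{Var}F\le L^2$, and $\mathbb P(F-\mathbb EF>t)\le e^{-t^2/(2L^2)}$ for $t>0$.*

(d) (van der Vaart and Wellner, 1996, Theorem 2.7.5.) *For every probability measure $Q$ on $\mathbb R$, the monotone functions with values in $[0,1]$ have a $\delta$-net in $L_2(Q)$ of log-cardinality at most $C/\delta$, with $C$ absolute.*

*Proof of* **(I):** Let $g$ equal $\tilde\lambda$ on $A$ and zero on $B$. Since $h$ is a model size, $\tilde\gamma+g\in\mathcal G$. So (2) gives
$$\|\tilde r_A\|^2\le\sum_A\tilde\lambda_j\le h\tilde\lambda_h. \tag{11}$$

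If $h=k_1$, then $\tilde\lambda_h=0$. If $h=k_m$ with $m>1$, let $I=\{j>k_{m-1}\}$ and $S=\|\mu_I\|$, so that $S>T$. On $I$ we have $\tilde\lambda_j\ge\tilde\lambda_h$. Hence
$$\|\tilde e\|^2\ge\tilde\lambda_h^2S^2-2\sum_I(\tilde\gamma_j-\tilde\gamma_j^2)\mu_j\varepsilon_j .$$
By Lemma 3.2(a,b), the last sum has expected absolute value $\lesssim S$. Therefore
$$\mathbb E\tilde\lambda_h^2\lesssim\rho/T^2+1/T\lesssim\eta^4 .$$
In both cases $\mathbb E\tilde\lambda_h\lesssim\eta^2$, so $\mathbb E\tilde\lambda_h\le1/4$ for large $C_0$. Now
$$h=\mathbb E\|\tilde e_A+\tilde r_A\|^2\le2\tilde R+h/2 .$$
Thus $h\le4\tilde R$, and (11) completes the proof.

*Proof of* **(II):** We first treat the terms that involve the signal. Let $Z$ be the variable of Lemma 3.2(b) for the span of $\mu_B$ and $\{v_B:v\in V\}$, so that $\mathbb EZ^2\lesssim D$. For any $(\gamma,v)$, we have $\|\mu_B\|\le T$ and $\|v_B\|\le T+\|f_B\|$. By Lemma 3.2(a), the absolute partial sums over $B$ of
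$$\varepsilon_jf_j,\qquad \gamma_j\varepsilon_jf_j,\qquad \lambda_j\mu_j\varepsilon_j$$
are all $\lesssim F:=Z(T+\|f_B\|)$. In particular,
$$\|e_B\|^2\ge\tfrac12\|f_B\|^2+\|(\gamma\varepsilon)_B\|^2-C(ZT+Z^2).$$
Using (7), we obtain for both estimators
$$\mathbb E\|f_B\|^2+\mathbb E\|(\gamma\varepsilon)_B\|^2\lesssim\rho,\qquad \mathbb EF\lesssim\eta\rho. \tag{12}$$
By (3), it remains to show that $\mathbb E\sum_B(\hat\gamma_j-\tilde\gamma_j)\zeta_j\lesssim\eta\rho$. Put $\tau=\eta^4$ and split $\gamma=(\gamma-\tau)_++(\gamma\wedge\tau)$.

*The parts above $\tau$.* For $0<s\le1$, let
$$U_s=\max_{0\le l\le n-h}\Big(\Big|\sum_{j=h+1}^{h+l}\zeta_j\Big|-sl\Big).$$
We have $\log\mathbb Ee^{t\zeta_j}\le2t^2$ for $|t|\le1/4$. The maximal inequality for exponential supermartingales, with $t=\pm s/4$, gives $\mathbb P(U_s>x)\le2e^{-sx/4}$. Hence $\mathbb EU_s\le8/s$.

A nonincreasing $g$ with values in $[0,1]$ is a mixture of indicators of initial segments, so
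$$\Big|\sum_Bg_j\zeta_j\Big|\le s\sum_Bg_j+U_s .$$
Taking $g=\gamma^2$ and $s=1/2$ gives $\|\gamma_B\|^2\le2\|(\gamma\varepsilon)_B\|^2+2U_{1/2}$. By (12), $\mathbb E\|\gamma_B\|^2\lesssim\rho$ for both estimators. Next take $g=(\gamma-\tau)_+\le\gamma^2/\tau$ and $s=\eta^5$. For both estimators,
$$\mathbb E\Big|\sum_B(\gamma_j-\tau)_+\zeta_j\Big|\lesssim\eta\rho+\eta^{-5}\lesssim\eta\rho .$$

*The parts below $\tau$.* Write $\hat g=\hat\gamma\wedge\tau$ and $\tilde g=\tilde\gamma\wedge\tau$. Let $g^+=(\hat g-\tilde g)_+$ and $g^-=(\tilde g-\hat g)_+$. The following three sequences belong to $\mathcal G$:
$$\begin{aligned}\tilde\gamma+g^+&=(\tilde\gamma-\tau)_++(\hat g\vee\tilde g),\\ \tilde\gamma-g^-&=(\tilde\gamma-\tau)_++(\hat g\wedge\tilde g),\\ \hat\gamma-g^+&=(\hat\gamma-\tau)_++(\hat g\wedge\tilde g).\end{aligned}$$
The last two remain in $\mathcal G$ if the subtraction is made only on $B$. Apply (2) to these perturbations. For the first one, use $y_j\tilde r_j=\tilde\lambda_jy_j^2\ge0$ on $A$. This gives
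$$\sum_Bg_j^+(y_j\tilde r_j-1)\le\tau h,\qquad \sum_Bg_j^-(y_j\tilde r_j-1)\ge0,\qquad \sum_Bg_j^+(y_j\hat r_j-1)\ge0. \tag{13}$$

By (1),
$$y_jr_j-1=\zeta_j-\gamma_j\varepsilon_j^2+\chi_j,\qquad \chi_j=\mu_jf_j+\varepsilon_jf_j+\lambda_j\mu_j\varepsilon_j .$$
The absolute partial sums of $\chi_j$ over $B$ are $\lesssim T\|f_B\|+F$. Each of $g^\pm$ is a difference of two monotone sequences with values in $[0,\tau]$. So, for both estimators, $|\sum_Bg_j^\pm\chi_j|\lesssim\Omega$, where
$$\Omega=\tau\big(h+T\|\hat f_B\|+T\|\tilde f_B\|+\hat F+\tilde F\big),\qquad \mathbb E\Omega\lesssim\eta^2\rho .$$

Subtract the third inequality in (13) from the first. Since $g_j^+(\hat\gamma_j-\tilde\gamma_j)\ge(g_j^+)^2$, we get $\|(g^+\varepsilon)_B\|^2\lesssim\Omega$. Subtracting the second inequality from the first then gives
$$\sum_B(\hat g_j-\tilde g_j)\zeta_j\le\sum_Bg_j^+\tilde\gamma_j\varepsilon_j^2+C\Omega\lesssim\sqrt\Omega\,\|(\tilde\gamma\varepsilon)_B\|+\Omega .$$
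By (12), the expectation is $\lesssim\eta\rho$.

*Proof of* **(III):** The difficulty is that $y$ enters the criterion both as the response and through the candidate fits. We remove the second dependence by freezing, on a coarse grid, the coefficient that multiplies the noise.

Condition on $\varepsilon_B$ and write $z=\varepsilon_A$. The criterion has the form
$$C_n=\|f_A+\lambda_Az\|^2+\Phi(\gamma,v),$$
where $\Phi=\|r_B\|^2+2\sum_j\gamma_j$ is convex and does not involve $z$.

Let $q=\lceil\eta^{-2}\rceil$. There are at most $(h+1)^q$ nondecreasing sequences $\ell\in\{1/q,2/q,\dots,1\}^h$. For each, let
$$\mathcal G_\ell=\{\gamma\in\mathcal G:\ |\lambda_j-\ell_j|\le1/q\text{ for all }j\in A\},$$
and discard $\ell$ if this set is empty.

For $w\in\mathbb R^h$, minimize $\|w+f_A\|^2+\Phi$ over $\mathcal G_\ell\times V$. The minimum is attained, because $\mathcal G_\ell$ is compact and the objective is coercive in $v$. Let $\pi_\ell(w)$ be the unique value of $-f_A$ at the minimum. Adding the first-order conditions at $w$ and $w'$ gives
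$$\|\pi_\ell(w)-\pi_\ell(w')\|^2\le\langle w-w',\ \pi_\ell(w)-\pi_\ell(w')\rangle .$$
Thus $\pi_\ell$ and $w\mapsto w-\pi_\ell(w)$ are 1-Lipschitz. Almost everywhere, the Jacobian $J_\ell$ of $\pi_\ell$ has operator norm at most $1$ and diagonal entries in $[0,1]$.

The range of $\pi_\ell$ lies in the span of the restrictions to $A$ of $V$ and of the $M$ vectors $(I-P_m)\mu$. Hence $\operatorname{tr}J_\ell\le\operatorname{rank}J_\ell\le M+d$.

Define the frozen residual $r^\ell(z)=\ell z-\pi_\ell(\ell z)$, which is 1-Lipschitz in $z$. All $\ell_j$ are positive, so $\ell z$ has a density. Stein's formula gives
$$\mathbb E[z_jr_j^\ell\mid\varepsilon_B]=(1-p_j^\ell)\ell_j,\qquad p_j^\ell=\mathbb E[(J_\ell)_{jj}(\ell z)\mid\varepsilon_B]. \tag{14}$$
Here $p_j^\ell\in[0,1]$ and $\sum_jp_j^\ell\le M+d$.

*Uniformity in $\ell$.* For each $\ell$ and $s$,
$$\sum_{j\le s}z_jr_j^\ell=\tfrac14(N_+^2-N_-^2),\qquad N_\pm=\|(z\pm r^\ell)_{\{1,\dots,s\}}\| .$$
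The functions $N_\pm$ are 2-Lipschitz in $z$. Let $Y$ be the largest of the deviations $|N_\pm-(\mathbb E[N_\pm^2\mid\varepsilon_B])^{1/2}|$ over all $\ell$, $s$ and signs. By the variance bound in Lemma 3.2(c), each centering is within $2$ of the conditional mean. The tail bound, a union bound and (7) then give
$$\mathbb EY^2\lesssim q\log(h+1)\lesssim\eta^2\rho .$$
By (14), simultaneously for all $\ell$ and $s$,
$$\Big|\sum_{j\le s}\{z_jr_j^\ell-(1-p_j^\ell)\ell_j\}\Big|\le Y(\|z\|+\|r^\ell\|)+Y^2. \tag{15}$$

*Removing the freezing.* Let $\ell$ now be $\hat\lambda_A$ rounded up to the grid, so that $\hat\gamma\in\mathcal G_\ell$. Put $\delta=\|z\|/q$. Let $\bar C=\|f_A+\ell z\|^2+\Phi$, with minimizer $(\gamma^\circ,v^\circ)$ over $\mathcal G_\ell\times V$. On this set, the frozen and true head residuals differ in norm by at most $\delta$. Convexity and the optimality of $(\hat\gamma,\hat v)$ for $C_n$ give
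$$\begin{aligned}\|\hat f_A+\ell z-r^\ell\|^2&\le\bar C(\hat\gamma,\hat v)-\bar C(\gamma^\circ,v^\circ)\\ &\le(\bar C-C_n)(\hat\gamma,\hat v)+(C_n-\bar C)(\gamma^\circ,v^\circ)\\ &\le2\delta\big(\|\hat r_A\|+\|r^\ell\|+\delta\big).\end{aligned}$$
So $u=\|\hat r_A-r^\ell\|$ satisfies $u^2\lesssim\delta(\|\hat r_A\|+u+\delta)$, and hence $u^2\lesssim\delta\|\hat r_A\|+\delta^2$. Since $\mathbb E\|z\|^2+\mathbb E\|\hat r_A\|^2\lesssim\rho$, we obtain $\mathbb Eu^2\lesssim\eta^2\rho$.

The right side of (15) therefore has expectation $\lesssim\eta\rho$ at this random $\ell$. Replacing $r^\ell$ by $\hat r_A$, and the factor $\ell_j$ by $\hat\lambda_j$, changes the left side by at most $\|z\|u+h/q$. This also has expectation $\lesssim\eta\rho$. Taking $p_j=p_j^\ell$ proves (III).

*Proof of* **(IV):** For $0\le s\le h$, let $I_s=\{s+1,\dots,h\}$. Let $\hat s$ be the number of $j\in A$ with $\hat\lambda_j\le\eta$, and put $I=I_{\hat s}$. By (1) and (3),
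$$\mathbb E\hat\omega_A=\mathbb E\sum_{j\le\hat s}(\hat\lambda_j-\varepsilon_j\hat r_j)-\mathbb E\sum_I\hat\lambda_j\zeta_j-\mathbb E\langle\varepsilon_I,\hat f_I\rangle .$$
The first term is at most $\eta h+C\eta\rho$ by (III). The sequence $\hat\lambda_j1\{j\in I\}$ is monotone on $A$. So the second term is $\lesssim\sqrt h\lesssim\eta\rho$, by summation by parts and Doob's inequality.

For the third term, apply Lemma 3.2(d) with masses proportional to $\mu_j^2$. For each fixed $s$, the set $\{(\lambda\mu)_{I_s}:\gamma\in\mathcal G\}$ has a deterministic $\eta\sqrt\rho$-net $\mathcal N_s$ with
$$\log|\mathcal N_s|\lesssim\frac{\|\mu_{I_s}\|}{\eta\sqrt\rho}.$$
For $w\in\mathcal N_s$, let $\Pi_{s,w}$ project onto the span of $w$ and $\{v_{I_s}:v\in V\}$. By Lemma 3.2(c) and a union bound, there is $Y'\ge0$ with $\mathbb EY'^2\lesssim\log(h+1)$ such that, for all $s$ and $w$,
$$\|\Pi_{s,w}\varepsilon_{I_s}\|\le\sqrt{d+1}+\sqrt{2\log|\mathcal N_s|}+Y'. \tag{16}$$

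Since $(I-P_M+P_1)P(W)=P_1$ for every $W$, we have $\|\hat v\|\le\nu\|\hat\mu-\tilde\mu\|$. Also $\mathbb E\|\hat f_A\|^2\le2h+2\hat R\lesssim\rho$, and
$$\eta\|\mu_I\|\le\|(\hat\lambda\mu)_I\|\le\|\hat f_A\|+\|\hat v\| .$$
It follows that $\mathbb E\log|\mathcal N_{\hat s}|\lesssim\nu/\eta^2\le\eta^4\rho$. By (7), the right side of (16) at $s=\hat s$ has mean square $\lesssim\eta^4\rho$.

Choose $w\in\mathcal N_{\hat s}$ within $\eta\sqrt\rho$ of $(\hat\lambda\mu)_I$. Then
$$|\langle\varepsilon_I,\hat f_I\rangle|\le\eta\sqrt\rho\,\|\varepsilon_A\|+(\|\hat f_A\|+\eta\sqrt\rho)\,\|\Pi_{\hat s,w}\varepsilon_I\|,$$
which has expectation $\lesssim\eta\rho$. Q.E.D.

## 4 Worst-case investigation

We now show that the bounds are attained by the original MSA estimator, with $V=\operatorname{span}(\mathbf 1)$, in a one-way layout.

Fix $c\in(0,1]$ and put $\beta=1/c-c$. Let $k\to\infty$, let $N=N_k$ be any integers with $N/k^2\to\infty$, and set $t=(N/k^2)^{1/4}$. The sample consists of the following groups, in order:

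- one observation with mean $0$;
- $k$ groups of size $N$, with means $\theta_j=c+2t(k+1-j)/\sqrt N$ for $j=1,\dots,k$;
- one group of size $k$, with mean $-\beta$.

Model $m$ contains the dummies of the first $m$ groups, for $m\le M=k+1$. Every model thus omits the last group. The coefficients $\theta_j$ are correctly ordered and converge uniformly to $c$.

**Proposition 4.1.** *In this layout, with $x=1/(1+\beta^2)$,*
$$\frac{\tilde R}{k}\to1+\beta^2,\qquad \frac{\hat R}{k}\to1+\frac1{c^2},\qquad \frac M{\tilde R}\to x,\qquad \frac{\hat R}{\tilde R}\to\psi(x).$$
*Every $x\in(0,1]$ occurs. The choice $c^2=\sqrt3-1$ gives $\hat R/\tilde R\to1+2/\sqrt3$.*

*Proof.* Let $Y_j=\sqrt N\theta_j+z_j$ be $\sqrt N$ times the sample mean of the $j$th large group, so that the $z_j$ are independent standard normals. Let $\bar y$ be the sample mean of the last group. In probability, $\bar y\to-\beta$ and $\max_j|Y_j/\sqrt N-c|\to0$.

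The weights correspond to $0\le\lambda_1\le\dots\le\lambda_k\le1$. Put $r_j=\lambda_jY_j-\sqrt N\alpha$. Up to terms free of $(\lambda,\alpha)$, the criterion is
$$\alpha^2+\sum_{j=1}^k(r_j^2-2\lambda_j)+k(\alpha-\bar y)^2 .$$
Substitute $\lambda_j=(r_j+\sqrt N\alpha)/Y_j$ and complete the squares. MSA then minimizes
$$\sum_{j=1}^k\Big(r_j-\frac1{Y_j}\Big)^2+(k+1)(\alpha-\alpha_0)^2,\qquad \alpha_0=\frac{k\bar y+\sum_j\sqrt N/Y_j}{k+1}. \tag{17}$$
In probability, $\alpha_0\to1/c-\beta=c$.

Let $z_j'$ be $z_j$ clipped to $[-t,t]$, and consider the point
$$\alpha=c,\qquad \lambda_j=\frac{c\sqrt N}{\sqrt N\theta_j+z_j'} .$$
The denominators are nonincreasing in $j$ and exceed $c\sqrt N$, so this point is feasible. Its residuals are $r_j=\lambda_j(z_j-z_j')$. Since $t\to\infty$, the value of (17) there is $o_p(k)$. The same holds at the minimizer, so $\hat\alpha\to c$ in probability and $\sum_j\hat r_j^2=o_p(k)$.

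The MSA loss is therefore at least
$$\sum_j(z_j-\hat r_j)^2+k(\hat\alpha+\beta)^2=k\{1+c^{-2}+o_p(1)\}.$$
By Fatou's lemma, $\liminf\hat R/k\ge1+c^{-2}$.

For MMA, the argument for (11) gives $\sum_j\tilde r_j^2\le\sum_j\tilde\lambda_j\le k$. Since $\tilde\lambda_j=\tilde r_j/Y_j$, the Cauchy–Schwarz inequality also gives $\sum_j\tilde\lambda_j\le k/\min_j|Y_j|$. By bounded convergence, $\mathbb E\sum_j\tilde r_j^2=o(k)$. Thus
$$\tilde R=1+\mathbb E\sum_j(z_j-\tilde r_j)^2+k\beta^2=k\{1+\beta^2+o(1)\}.$$

Finally, $1-x=x(c^{-1}-c)^2$ and $1+3x=x(c^{-1}+c)^2$, so $\psi(x)=x(1+c^{-2})$. It remains to bound $\hat R$ from above. We do this by showing that the MSA loss divided by $k$ is uniformly integrable.

Compare the criterion at the minimizer with its value at $\lambda=0$, $\alpha=0$. This gives
$$\hat\alpha^2+\sum_j\hat r_j^2+k(\hat\alpha-\bar y)^2\le2k+k\bar y^2 .$$
So the loss divided by $k$ is bounded in $L_2$. The first observation contributes $O_p(1)$ to the loss, so the loss divided by $k$ converges in probability to $1+c^{-2}$. Its mean has the same limit. Q.E.D.

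Proposition 4.1 shows that the function $\kappa$ in (5) cannot be lowered as a bound for families of at most $x\tilde R$ models. Some values are:

| $x$ | $0$ | $0.1$ | $0.25$ | $0.5$ | $0.75$ | $\ge0.911$ |
|---|---|---|---|---|---|---|
| $\kappa(x)$ | $1$ | $1.191$ | $1.448$ | $1.809$ | $2.076$ | $2.155$ |

In this layout $\nu^2=n/(k+1)\sim N$. Thus $\nu/\tilde R$ has order $\sqrt N/k$, which may diverge as slowly as we wish. The threshold $\nu\asymp\tilde R$ in Theorem 3.1 therefore has the correct order. Below it there is no first-order loss, and above it the full factor $1+2/\sqrt3$ can occur. We have not determined the worst case when $\nu/\tilde R$ has a positive finite limit, and we do not claim that the exponent $5/6$ in the remainders is optimal.

The example does not need many models: $M/n^{1/3}\to0$, which is below the rule $M=3n^{1/3}$ in the simulations of McAlinn and Takanashi (2019). It lies outside the hypotheses of their optimality proposition, because the smallest model has risk of order $n\gg k^2$. Their simulations use independent centered Gaussian regressors with $k_M/n\to0$, for which $\nu\to1$ in probability. There, (6) rules out a first-order loss whenever $\tilde R\to\infty$, in agreement with their findings.

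Finally, the ratio is bounded only because the models are nested.

**Proposition 4.2.** *For every $M\ge2$, there are $M$ non-nested models with one regressor each, and a mean $\mu$, such that $\tilde R\le9$ and $\hat R\ge M-2$ for the constant shift.*

*Proof.* Let $n=M+1$ and $\delta=1/(12n)$, and let $u_0,\dots,u_M$ be orthonormal. Put $\mu=tu_1$. Model $1$ has regressor $u_1$, and model $m\ge2$ has regressor $u_0+u_1+\delta u_m$. The vectors $b_m=(I-P_m)u_1$, $m\ge2$, are linearly independent and satisfy $\langle u_1,b_m\rangle\ge1/2$. Rotate the configuration so that $\sum_{m\ge2}b_m$ is a multiple of $\mathbf 1$.

The penalty is constant. Comparison with model $1$ shows that both residuals have norm at most $\|\varepsilon\|$.

For MSA, the first-order conditions give $\hat r\perp\mathbf 1$ and $\langle\hat r,(I-P_m)y\rangle\ge\|\hat r\|^2\ge0$. So the numbers $\langle\hat r,b_m\rangle$ sum to zero, and each is at least $-\|\varepsilon\|^2/t$. They all tend to zero as $t\to\infty$. If $\Pi$ projects onto the span of the $b_m$, then
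$$\|\hat e\|\ge\|\Pi(\varepsilon-\hat r)\|\to\|\Pi\varepsilon\| .$$
By Fatou's lemma, $\hat R\ge M-2$ for large $t$.

For MMA, $\|t\sum_{m\ge2}\tilde w_mb_m\|\le2\|\varepsilon\|$, so $t(1-\tilde w_1)\le4\|\varepsilon\|$. The component of $\tilde e$ orthogonal to $u_0$ and $u_1$ therefore has norm at most
$$\delta(1-\tilde w_1)(t/2+\|\varepsilon\|)\le3\delta\|\varepsilon\| .$$
Let $\Pi'$ project onto the span of $u_0$ and $u_1$. From $\|\varepsilon-\tilde e\|\le\|\varepsilon\|$ we get
$$\|\tilde e\|^2\le2\langle\varepsilon,\tilde e\rangle\le2\|\Pi'\varepsilon\|\,\|\tilde e\|+6\delta\|\varepsilon\|^2 .$$
Hence $\|\tilde e\|^2\le4\|\Pi'\varepsilon\|^2+12\delta\|\varepsilon\|^2$, and $\tilde R\le9$. Q.E.D.
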